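# Approximating SetCover by Randomized Search Heuristics Without Simulating the Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective models allow simple randomized search heuristics to approximate covering problems. For SetCover with $m$ elements, $n$ sets, and costs normalized to lie in $[1,c_{\max}]$, Friedrich, He, Hebbinghaus, Neumann, and Witt showed that SEMO and global SEMO find a $(1+\ln m)$-approximation in expected time $\mathcal O(m^2n+mn(\log n+\log c_{\max}))$. Their proof simulates the greedy algorithm. We give a short, self-contained proof that instead applies one telescoping sum to two scalar functions. It also lowers the term $m^2n$ to $mn(1+\ln m)^2$. Applying the same sum to a third function gives, for $m\geqslant2$, the overall bound $\mathcal O(mn\log(mnc_{\max}))$.

## 1 Introduction

Randomized search heuristics can profit from treating the violation of a constraint as a second objective. A standard example is due to Friedrich et al. (2010, Theorem 10). They proved that the algorithms SEMO and global SEMO approximate SetCover within a logarithmic factor in expected polynomial time. Their explanation is that the population can imitate the greedy algorithm of Chvátal (1979). We ask whether the analysis needs this imitation.

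The known proof combines three arguments. First, the method of expected multiplicative weight decrease (Neumann and Wegener, 2004) bounds the time to reach the empty selection. Second, the analysis of the greedy algorithm shows that adding a most cost-effective set preserves an invariant relating cost to coverage. Third, a waiting-time argument follows the largest coverage among the individuals satisfying this invariant. Later work on covering problems also follows greedy steps (Yu et al., 2012; Qian et al., 2015; Crawford, 2019), and Zhang et al. (2022) have turned the scheme into a general framework.

We replace the three arguments by one. A Pareto population performs local search simultaneously on every scalar function that respects dominance, and a telescoping sum bounds the time this search takes. The logarithmically rescaled cost leads to the empty selection. From there, the cost plus a harmonic penalty for uncovered elements leads to a cover. The approximation ratio needs no separate argument, since a cover pays no penalty and the best value in the population never increases. No set is chosen greedily, and there are no coverage levels to climb one at a time. The latter is also why the runtime bound improves.

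Several ingredients are known.

- The route through the empty selection and the bound on the population size are those of Friedrich et al. (2010). Their invariant is a sublevel set of our penalized cost with penalty weight $\mathrm{OPT}$.
- Potentials of this form also occur in Young's derivations of greedy algorithms from randomized rounding (Young, 1995, n.d.). Gupta et al. (2023) guide a local search for SetCover by a different harmonic potential.
- The telescoping sum is the additive drift argument (He and Yao, 2001). Logarithmic rescaling is the usual way to derive multiplicative drift from it (Doerr et al., 2012).
- Crawford (2021) accelerated the analysis of Pareto optimization by counting insertions of arbitrary elements of an optimal solution instead of greedy steps. Her result concerns submodular maximization under a cardinality constraint, with a ratio that holds in expectation.

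Our contribution is to take the penalty weight slightly larger than $\mathrm{OPT}$, so that a single quantity controls both the running time and the quality of the cover.

Section 2 describes the algorithms. Section 3 contains the complete proof of the theorem. Section 4, which that proof does not need, sharpens the bound, and Section 5 concludes.

## 2 Algorithms

Let $f\colon\{0,1\}^n\to\mathbb R^2$ be a function to be minimized. We write $f(x)\leqslant f(y)$ if the inequality holds in both components. If in addition $f(x)\neq f(y)$, then $x$ *dominates* $y$. We denote by $x^i$ the search point obtained from $x$ by flipping bit $i$.

ALGORITHM 1: *SEMO (Laumanns et al., 2004) and global SEMO (Giel, 2003)*

1. *Let the population $P$ consist of one initial search point.*
2. *Repeat*
   - *Select a parent $x\in P$ uniformly at random.*
   - *Mutate $x$ into $x'$. SEMO flips one uniformly chosen bit. Global SEMO flips each bit independently with probability $1/n$.*
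   - *Unless a member of $P$ dominates $x'$, remove all $z$ with $f(x')\leqslant f(z)$ from $P$ and then insert $x'$.*

Time is the number of iterations of the loop, which we call steps.

## 3 The SetCover Problem

An instance consists of sets $C_1,\dots,C_n$ with costs $c_1,\dots,c_n$, whose union is a ground set of $m\geqslant1$ elements. A search point $x$ selects the sets $C_i$ with $x_i=1$. It has cost $p(x)=\sum_i c_ix_i$ and leaves $u(x)$ elements uncovered. We call $x$ a *cover* if $u(x)=0$, and we write $\mathrm{OPT}$ for the minimum cost of a cover. The algorithms minimize $f(x)=(u(x),p(x))$.

Throughout, the costs are real numbers with $1\leqslant c_i\leqslant c_{\max}$. Friedrich et al. (2010) speak only of positive costs, but such a unit is implicit in their bound and its proof: scaling all costs leaves the algorithms unchanged and can make $\log c_{\max}$ arbitrarily negative. For arbitrary positive costs, all our bounds hold with $c_{\max}/\min_i c_i$ in place of $c_{\max}$.

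THEOREM 1: *For every* SetCover *instance with costs in $[1,c_{\max}]$ and every initial search point, the expected time until SEMO or global SEMO obtains a cover of cost at most $(1+\ln m)\,\mathrm{OPT}$ is at most*

$$en(m+1)\Big(2+2\ln(nc_{\max})+6(1+\ln m)^2\Big).$$

*In particular, it is $\mathcal O(m^2n+mn(\log n+\log c_{\max}))$.*

The proof rests on one lemma. Put $K=en(m+1)$. Call $\varphi\colon\{0,1\}^n\to[0,\infty]$ *monotone* if $f(x)\leqslant f(y)$ implies $\varphi(x)\leqslant\varphi(y)$. If $\varphi(x)$ is finite, the *gain* of $x$ is the total improvement offered by its 1-bit flips,

$$G(x)=\sum_{i=1}^n\max\{0,\ \varphi(x)-\varphi(x^i)\}.$$

LEMMA 1: *Let $\varphi$ be monotone, $A\subseteq\{0,1\}^n$, and $\delta>0$. Suppose that $G(x)\geqslant\delta$ for all $x\notin A$ with $\varphi(x)<\infty$. Starting from a population that contains $y$, the time $T$ until the population contains some $x\in A$ with $\varphi(x)\leqslant\varphi(y)$ satisfies $\mathrm E[T]\leqslant K\varphi(y)/\delta$.*

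PROOF: The members of $P$ have distinct values of $u$, so $|P|\leqslant m+1$. Both mutation operators turn $x$ into $x^i$ with probability at least $\frac1n(1-\frac1n)^{n-1}\geqslant\frac1{en}$. Hence, for each $x\in P$ and each $i$, the next offspring is $x^i$ with probability at least $1/K$.

We may assume $\varphi(y)<\infty$. Let $X_t$ be the minimum of $\varphi$ over the population after $t$ steps. A search point is removed or rejected only in favor of one that is at least as good in both objectives. Thus $X_{t+1}$ is at most $X_t$ and at most the $\varphi$-value of the offspring. If $t<T$, an individual attaining $X_t\leqslant\varphi(y)$ lies outside $A$ and so has gain at least $\delta$. Therefore

$$\varphi(y)\ \geqslant\ \sum_{t\geqslant0}\mathrm E[X_t-X_{t+1}]\ \geqslant\ \sum_{t\geqslant0}\frac\delta K\Pr(T>t)\ =\ \frac\delta K\,\mathrm E[T].\qquad\square$$

Let $H(t)=\int_0^t dz/\lceil z\rceil$ be the linear interpolation of the harmonic numbers. The integrand is nonincreasing, so

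$$H(t)-H(t-a)\geqslant a/\lceil t\rceil\qquad(t>0,\ 0\leqslant a\leqslant t).\tag{1}$$

Moreover, $1+\ln t-H(t)=\int_1^t(1/z-1/\lceil z\rceil)\,dz$ is nonnegative for $t\geqslant1$, and at least $\ln2-\frac12>\frac16$ for $t\geqslant2$.

PROOF OF THEOREM 1: First take $\varphi(x)=H(p(x))$ and $A=\{0^n\}$. If $x\neq0^n$, then $p(x)\geqslant1$, and (1) gives

$$G(x)\geqslant\sum_{i:\,x_i=1}\frac{c_i}{\lceil p(x)\rceil}=\frac{p(x)}{\lceil p(x)\rceil}\geqslant\frac12 .$$

By Lemma 1, the population contains $0^n$ after an expected time of at most $2K(1+\ln(nc_{\max}))$. As the only search point of cost zero, $0^n$ is never lost. If $m=1$, an optimal cover is one flip away from it and appears within $K$ further expected steps. So let $m\geqslant2$.

Now let $A$ be the set of covers and take

$$\varphi(x)=p(x)+\lambda H(u(x)),\qquad\lambda=\frac{1+\ln m}{H(m)}\,\mathrm{OPT}.$$

Given $x\notin A$, let $I$ index the sets of a fixed optimal cover that $x$ does not select. For $i\in I$, let $a_i=u(x)-u(x^i)$ be the number of elements that $C_i$ would newly cover. Together these sets cover everything that $x$ misses, so

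$$\sum_{i\in I}a_i\geqslant u(x)\qquad\text{and}\qquad\sum_{i\in I}c_i\leqslant\mathrm{OPT}.\tag{2}$$

By (1) and (2),

$$G(x)\ \geqslant\ \sum_{i\in I}\Big(\lambda\frac{a_i}{u(x)}-c_i\Big)\ \geqslant\ \lambda-\mathrm{OPT}\ \geqslant\ \frac{\mathrm{OPT}}{6(1+\ln m)}.$$

Apply Lemma 1 with $y=0^n$. Within $6K(1+\ln m)^2$ further expected steps, the population contains a cover $x$ with

$$p(x)=\varphi(x)\leqslant\varphi(0^n)=(1+\ln m)\,\mathrm{OPT}.$$

Adding the two times gives the first claim. The second follows from $(1+\ln m)^2=\mathcal O(m)$. $\square$

## 4 A Sharper Bound

The proof above uses the gap between $H(m)$ and $1+\ln m$. Friedrich et al. (2010) state their theorem with the ratio $1+\ln m$, but their argument yields $H(m)$. With a little more calculation, Lemma 1 needs only a tiny gap and also saves a logarithmic factor.

THEOREM 2: *Let $0<\varepsilon\leqslant1$. For every* SetCover *instance with costs in $[1,c_{\max}]$ and every initial search point, SEMO and global SEMO obtain a cover of cost less than $(H(m)+\varepsilon)\,\mathrm{OPT}$ in expected time $\mathcal O(mn\log(2mnc_{\max}/\varepsilon))$.*

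PROOF: The time to reach $0^n$ is bounded as before. Afterward, we measure the number of uncovered elements per unit of spare budget. Put $B=H(m)+\varepsilon$ and

$$s(x)=B-\frac{p(x)}{\mathrm{OPT}}-H(u(x)).$$

If $s(x)>0$, let $\psi(x)=B\,u(x)/s(x)$ and $\varphi(x)=H(\psi(x))$. Otherwise let $\varphi(x)=\infty$. This function is monotone. Let $A$ be the set of covers.

Fix $x\notin A$ with $s=s(x)>0$, and write $u=u(x)$. Since $s\leqslant B$, we have $\psi(x)\geqslant1$. With $I$ and $a_i$ as in (2), put

$$r_i=\Big(1-\frac{a_i}u\Big)s,\qquad d_i=(1+s)\frac{a_i}u-\frac{c_i}{\mathrm{OPT}}\qquad(i\in I).$$

By (1), $s(x^i)\geqslant s+a_i/u-c_i/\mathrm{OPT}=r_i+d_i$. By (2), the sum $D$ of the positive $d_i$ is at least $s$. Whenever $d_i>0$, both $r_i$ and $d_i$ therefore lie in $[0,D]$, the value $s(x^i)$ is positive, and

$$\frac{\psi(x^i)}{\psi(x)}=\frac{r_i}{s(x^i)}\leqslant\frac{r_i}{r_i+d_i}\leqslant1-\frac{d_i}{2D}.$$

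Using (1) and $\lceil\psi(x)\rceil\leqslant2\psi(x)$, we get $\varphi(x)-\varphi(x^i)\geqslant d_i/(4D)$ for these $i$. Hence $G(x)\geqslant1/4$.

Finally, $\varphi(0^n)=H(Bm/\varepsilon)\leqslant1+\ln(2m^2/\varepsilon)$. By Lemma 1, a cover with finite $\varphi$-value appears within $4K(1+\ln(2m^2/\varepsilon))$ further expected steps. Such a cover $x$ has $s(x)>0$, that is, $p(x)<B\cdot\mathrm{OPT}$. $\square$

For $m\geqslant2$, the choice $\varepsilon=1/6$ gives the ratio $1+\ln m$ in expected time $\mathcal O(mn\log(mnc_{\max}))$.

For integer costs, we also recover the ratio $H(m)$ within the original time bound. Let $L=\operatorname{lcm}(1,\dots,m)$ and $\varepsilon=1/(L\cdot\mathrm{OPT})$. The cover obtained has $p(x)<H(m)\,\mathrm{OPT}+1/L$. Both $p(x)$ and $H(m)\,\mathrm{OPT}$ are multiples of $1/L$, so $p(x)\leqslant H(m)\,\mathrm{OPT}$. By Chebyshev's estimate $\ln L=\mathcal O(m)$ and by $\mathrm{OPT}\leqslant nc_{\max}$, the expected time is $\mathcal O(m^2n+mn(\log n+\log c_{\max}))$.

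## 5 Conclusions

The approximation guarantee of SEMO and global SEMO for SetCover can be proved without following the greedy algorithm. It suffices that the population minimizes all monotone scalar functions at once, including a penalized cost whose weight depends on the unknown optimum. Counting every improvement of such a function makes the proof simpler and removes the quadratic dependence on $m$ from the time to reach the ratio $1+\ln m$. We leave open whether this dependence can also be removed for the exact ratio $H(m)$.

## References

Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235.

Crawford, V. G. (2019). An efficient evolutionary algorithm for minimum cost submodular cover. In *Proceedings of IJCAI '19*. arXiv:1908.01029.

Crawford, V. G. (2021). Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In *Proceedings of IJCAI '21*. arXiv:1908.01230.

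Doerr, B., Johannsen, D., and Winzen, C. (2012). Multiplicative drift analysis. *Algorithmica*, 64(4):673–697.

Friedrich, T., He, J., Hebbinghaus, N., Neumann, F., and Witt, C. (2010). Approximating covering problems by randomized search heuristics using multi-objective models. *Evolutionary Computation*, 18(4):617–633.

Giel, O. (2003). Expected runtimes of a simple multi-objective evolutionary algorithm. In *Proceedings of CEC '03*, pp. 1918–1925.

Gupta, A., Lee, E., and Li, J. (2023). A local search-based approach for set covering. In *Proceedings of SOSA '23*. arXiv:2211.04444.

He, J., and Yao, X. (2001). Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1):57–85.

Laumanns, M., Thiele, L., and Zitzler, E. (2004). Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation*, 8(2):170–182.

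Neumann, F., and Wegener, I. (2004). Randomized local search, evolutionary algorithms, and the minimum spanning tree problem. In *Proceedings of GECCO '04*, Vol. 3102 of *LNCS*, pp. 713–724.

Qian, C., Yu, Y., and Zhou, Z.-H. (2015). On constrained Boolean Pareto optimization. In *Proceedings of IJCAI '15*, pp. 389–395.

Young, N. E. (1995). Randomized rounding without solving the linear program. In *Proceedings of SODA '95*. arXiv:cs/0205036.

Young, N. E. (n.d.). *Notes on algorithms*. Online notes, algnotes.info.

Yu, Y., Yao, X., and Zhou, Z.-H. (2012). On the approximation ability of evolutionary optimization with application to minimum set cover. *Artificial Intelligence*, 180–181:20–33. arXiv:1011.4028.

Zhang, Y., Zhu, C., Tang, S., Ran, R., Du, D.-Z., and Zhang, Z. (2022). Evolution is still good: Theoretical analysis of evolutionary algorithms on general cover problems. arXiv:2210.00672.
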